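# Differential Equations from Causal Axioms

Claude

*Autonomous unpublished manuscript*

## Abstract

Halpern and Peters [2021] axiomatized *generalized structural-equations models* (GSEMs), a class of causal models broad enough to contain systems of differential equations. We determine which GSEMs are such systems. Consider finitely many real-valued processes that can be set to piecewise continuous paths. Suppose that Halpern's axioms of composition, reversibility, and unique outcomes hold for whole processes. Suppose also that each process responds to the others without jumps, without memory, time-invariantly, and continuously, in that brief or slight changes have slight effects. We prove that, after a monotone change of scale for each process, the model is a system of first-order differential equations. No differentiability is assumed. The right-hand sides may be discontinuous and interval-valued, and we describe a class of them for which the converse holds. If every process can be driven both up and down, one more qualitative axiom characterizes classical systems with continuous right-hand sides, and the scales are then unique up to a $C^1$ change.

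## 1 Introduction

A system that evolves in continuous time can be described by differential equations, or by saying what happens under each intervention. Peters and Halpern [2021] introduced GSEMs to formalize the second kind of description, and showed that every system of ordinary differential equations (ODEs) gives a GSEM. Halpern and Peters [2021] then axiomatized GSEMs and several of their subclasses.

With finitely many variables, axioms lead back to equations. A finite GSEM that allows all interventions and satisfies the axioms of Halpern [2000] is equivalent to a structural-equations model (SEM). The three axioms responsible are composition, reversibility, and uniqueness of the outcome when all variables but one are set. These are also the ones that cause trouble with infinitely many variables. Halpern and Peters found no analogue of the last two in their language, and left the infinitary form of the first, *strong coherence*, for future work. So their results do not say what distinguishes the dynamical systems that motivated GSEMs from arbitrary GSEMs.

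We show that the same three axioms lead back to differential equations. We read them as conditions on whole processes, and add three qualitative conditions about time: a process left alone does not jump, its response to the others is memoryless and time-invariant, and brief or slight changes to the others affect it only slightly. For finitely many real-valued processes, these conditions hold if and only if the model is, up to rescaling each process, a system
$$\dot X_i\in F_i(X_1,\dots,X_n),\qquad i=1,\dots,n,$$
of the kind described in Definition 4.1 (Theorem 4.2). Intervals of velocities occur, as in Filippov's [1988] theory of discontinuous equations, and cannot be avoided. For models in which each process can be driven both ways, we also characterize the classical systems $\dot X_i=f_i(X)$ with $f$ continuous (Theorem 5.1). Our axioms are conditions on models; they are not formulas in the finitary language of Halpern and Peters.

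The difficulty is that nothing in the axioms mentions a rate. They are preserved by every increasing homeomorphism of the range of a process, so the scale in which derivatives exist has to be constructed. Continuity and lack of memory alone do not suffice. The maps
$$(x,y)\mapsto (x+t,\;y+W(x+t)-W(x))$$
form a continuous flow for every continuous $W$. If $W$ is a coordinate of a square-filling curve, it takes each value in an interval infinitely often in bounded time. Then no change of scale for $y$ makes all orbits even locally of bounded variation. It is the behavior under interventions that produces derivatives.

Earlier work relating differential equations to causal models starts from the equations. This includes Mooij, Janzing, and Schölkopf [2013], Rubenstein et al. [2018], and Boeken and Mooij [2026]; the last two treat a whole path as one variable, as we do. In systems theory, Kalman, Falb, and Arbib [1969] derive an ODE from an abstract transition map, but assume that it is continuously differentiable in time. Describing a single flow on the line by a measure of travel time is standard; see Binding [1979] and Bressan, Mazzola, and Nguyen [2023]. Letting the dynamics choose the coordinate is familiar from Feller's natural scale for diffusions, and deriving smoothness from continuity is the theme of Hilbert's fifth problem [Montgomery and Zippin 1955]. The main new steps here are that a single scale serves for all interventions, and that the resulting equations have no solutions other than the outcomes.

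## 2 GSEMs: a review

A *signature* lists exogenous variables, endogenous variables, their ranges, and a set of allowed interventions. A *context* $\mathbf u$ assigns values to the exogenous variables. An *intervention* is a partial assignment to the endogenous variables. A GSEM $M$ associates with each context $\mathbf u$ and allowed intervention $I$ a set $M(\mathbf u,I)$ of *outcomes*, which are total assignments $\mathbf v\supseteq I$.

**Theorem 2.1** [Peters and Halpern 2021, Theorem 3.4]**:** *Over a finite signature in which all interventions are allowed, the GSEMs satisfying Halpern's axiom system $AX^+$ are exactly those that have the same outcomes as some SEM.*

We use this result only as a guide. For dynamical systems, fix $n\ge1$. The exogenous variables are $X_i^0$ and the endogenous variables are $X_i^t$, for $1\le i\le n$ and real $t>0$. All have range $\mathbb R$. The family $X_i=(X_i^t)_t$ is a *process*. An outcome $\mathbf v$ in context $\mathbf u$ gives paths $v_i:[0,\infty)\to\mathbb R$, with $v_i(0)=u_i$.

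A function on $[0,\infty)$ is *piecewise continuous* if there are times $0=t_0<t_1<\cdots$ tending to infinity such that its restriction to each $(t_k,t_{k+1})$ extends continuously to $[t_k,t_{k+1}]$. An intervention is allowed if, for some such times, each process is either free throughout $(t_k,t_{k+1})$ or is set there to a function that extends continuously to the closed interval. At the times $t_k>0$, any of the processes may be set. This includes the point and interval interventions of Peters and Halpern.

All GSEMs below have this signature. We write $\mathbf v_i$ for the intervention that sets $X_i$ to $v_i$ at all positive times, and $\mathbf v_{-i}$ for $\bigcup_{j\ne i}\mathbf v_j$.

## 3 Dynamical GSEMs

Let $P=\mathbb R^{n-1}$, the space of values of all processes but one. An *input* is a piecewise continuous function $\xi:[0,\infty)\to P$. A *step input* is a piecewise constant one. We write $\xi_k\to\xi$ on $[0,T]$ if the $\xi_k$ are uniformly bounded there and converge to $\xi$ in measure. An intervention *isolates* $X_i$ if it sets all other processes at all positive times.

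Consider the following axioms.

- **P3** (composition). If $\mathbf v\in M(\mathbf u,I)$, $J$ is allowed, and $I\subseteq J\subseteq\mathbf v$, then $\mathbf v\in M(\mathbf u,J)$.
- **P5** (reversibility). If $i\ne j$, $I\subseteq\mathbf v$, and $\mathbf v$ belongs to both $M(\mathbf u,I\cup\mathbf v_i)$ and $M(\mathbf u,I\cup\mathbf v_j)$, then $\mathbf v\in M(\mathbf u,I)$.
- **P9** (unique outcomes). An intervention that isolates a process has exactly one outcome in each context.
- **T1** (no jumps). In every outcome, $v_i$ is piecewise continuous. It is left-continuous at $t>0$ if $X_i^t$ is free, and right-continuous at $t$ if $X_i$ is free on some $(t,t+\varepsilon)$.
- **T2** (no memory). Let $\mathbf v,\mathbf v'$ be outcomes, in any contexts, of interventions that isolate $X_i$ and leave it free on $(s,s+d]$ and $(s',s'+d]$, respectively. Suppose that $v_i(s)=v_i'(s')$, and that $v_j(s+r)=v_j'(s'+r)$ for $j\ne i$ and $0<r<d$. Then $v_i(s+d)=v_i'(s'+d)$.

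Given P9 and T2, we can let $\Gamma_i(y,\xi)$ denote the path of $X_i$ when it starts at $y$, is left free, and the other processes are set to $\xi$. The last axiom is:

- **T3** (continuity). If $y_k\to y$ and $\xi_k\to\xi$ on $[0,T]$, then $\Gamma_i(y_k,\xi_k)\to\Gamma_i(y,\xi)$ uniformly on $[0,T]$.

P3 is strong coherence. P5 and P9 are the axioms D5 and D9 of Halpern and Peters, with processes in place of variables. Interventions that do not isolate a process may have many outcomes, or none.

**Definition 3.1:** A GSEM is *dynamical* if it satisfies P3, P5, P9, and T1–T3. ∎

A *rescaling* consists of increasing homeomorphisms $h_1,\dots,h_n$ of $\mathbb R$. It acts on a GSEM by applying $h_i$ to the values of every $X_i^t$ in contexts, interventions, and outcomes. Rescaling preserves all six axioms.

It is convenient to name the properties of a single $\Gamma_i$.

**Definition 3.2:** A *mechanism* $\Gamma$ assigns to each $y\in\mathbb R$ and input $\xi$ a continuous path $z=\Gamma(y,\xi)$, its *response*, with $z(0)=y$, such that:

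- **M1.** $z(s)$ depends only on $y$ and the restriction of $\xi$ to $(0,s)$, and $z(s+\cdot)=\Gamma(z(s),\xi(s+\cdot))$.
- **M2.** $\Gamma$ has the continuity property in T3. ∎

## 4 Axiomatizing differential equations

We first say which right-hand sides occur.

**Definition 4.1:** A *law* assigns to each $(p,y)\in P\times\mathbb R$ a nonempty interval $F(p,y)=[F^-(p,y),F^+(p,y)]$ such that:

- **L1.** $F^-$ and $F^+$ are Borel and bounded on bounded sets. For each $y$, $F^-(\cdot,y)$ is lower semicontinuous and $F^+(\cdot,y)$ is upper semicontinuous.
- **L2.** Suppose that $F^-(p,y)>0$ and $K\subseteq P$ is bounded. Then there are a neighborhood $B\times J$ of $(p,y)$, a function $g:J\to(0,\infty)$ with $1/g$ integrable, and $C>0$ such that, for all $x\in J$,
$$F^-(q,x)\ge g(x)\quad(q\in B),\qquad F^-(q,x)\ge -Cg(x)\quad(q\in K).$$
The same condition holds with $-F^+$ in place of $F^-$.

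A *solution* for the input $\xi$ is a locally Lipschitz function $z$ with $\dot z(t)\in F(\xi(t),z(t))$ for almost every $t$. The law is *well posed* if every input and initial value have exactly one solution on $[0,\infty)$. ∎

L2 says that motion in a definite direction cannot be stopped by a small disturbance. It holds automatically, with $g$ constant, if the semicontinuity in L1 is joint in $(p,y)$. Thus continuous functions are laws, and so are Filippov's regularizations of locally bounded measurable functions.

Given well-posed laws $F_1,\dots,F_n$, define a GSEM $M_F$ as follows. Its outcomes under $I$ are the assignments $\mathbf v\supseteq I$ that satisfy the conditions in T1 and in which $v_i$ is a solution of
$$\dot v_i\in F_i(v_{-i},v_i)$$
on $[s,t)$ whenever $X_i$ is free on $(s,t)$. For continuous single-valued $F_i$ and point and interval interventions, this is the model of Peters and Halpern, restricted to piecewise continuous outcomes. Well-posedness concerns each equation separately. The coupled system need not have unique or global solutions.

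**Theorem 4.2:** *A GSEM is dynamical if and only if some rescaling of it is $M_F$ for well-posed laws $F_1,\dots,F_n$.*

All proofs are in Appendix A. The core is the following statement about a single process.

**Theorem 4.3:** *$\Gamma$ is a mechanism if and only if there are an increasing homeomorphism $h$ of $\mathbb R$ and a well-posed law $F$ such that $h\circ\Gamma(y,\xi)$ is always the solution for $\xi$ starting at $h(y)$.*

Here is a sketch of the harder direction. Each constant input $p$ defines a *clock*, the measure that gives each interval the time needed to cross it under $p$. If two clocks had different null sets, brief uses of one input could noticeably speed up or stall the motion under the other. This would violate continuity. A similar argument bounds the speeds of all inputs in a bounded set, and gives a scale in which every response is locally Lipschitz. The velocities under constant inputs then define $F$. Finally, we imitate an arbitrary solution by responses to inputs that converge to the given one. By continuity, the solution is the response.

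The intervals play a limited role. For a well-posed law and fixed $p$, $F(p,y)$ is a single number for almost every $y$ with $0\notin F(p,y)$. Indeed, near such a point, the inverse functions of $\int dy/F^-(p,y)$ and $\int dy/F^+(p,y)$ are both solutions, so they coincide. Still, neither intervals nor discontinuities can be removed, as the first two examples show. In all three, $P=\mathbb R$.

**Example 4.4:** Let $F(p,y)$ be $1$ if $y<p$, $-1$ if $y>p$, and $[-1,1]$ if $y=p$. This law is well posed: the state chases the input at unit speed. Constant inputs leave the state at rest on the diagonal, so a single-valued right-hand side would have to vanish there, in any scale. But the input $\xi(t)=t/2$ carries the state along the diagonal. ∎

**Example 4.5:** Let $F(p,y)=1$ for $y\le0$ and $F(p,y)=1+\min(|p|,1)$ for $y>0$. This law is also well posed. The ratio of the crossing times under inputs $0$ and $1$ is $1$ for intervals to the left of $0$, and $2$ for intervals to the right. These ratios do not depend on the scale. With a continuous well-posed right-hand side, they would have the same limit at $0$. ∎

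The next example shows that T3 must cover brief changes as well as slight ones.

**Example 4.6:** Let $h$ be an increasing homeomorphism of $\mathbb R$ whose Stieltjes measure $dh$ is singular. While $p\ge1$, let $y$ increase at rate $p-1$. While $p\le-1$, let $h(y)$ increase at rate $|p|-1$. Otherwise, let $y$ rest. An input passes between the two active regions only finitely often in bounded time. So this defines responses that satisfy M1 and are continuous under *uniform* convergence of inputs. If a scale $k$ made the responses to both $2$ and $-2$ locally absolutely continuous, then $dk$ would be absolutely continuous with respect to both Lebesgue measure and $dh$. That is impossible. ∎

## 5 Axiomatizing classical differential equations

Call a dynamical GSEM *two-way* if, for each $i$ and $y$, some constant input moves $X_i$ up from $y$ and some constant input moves it down. The harmonic oscillator and the Lorenz system are examples.

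Let $\mu$ be a nonzero finite measure on $P$ with finite support. Say that $\mu$ *holds $X_i$ at $y$* if there are $y_k\to y$ and uniformly bounded step inputs $\xi_k$ such that

- the distribution of $\xi_k(t)$, for $t$ uniform in $[0,1]$, converges weakly to $\mu/\mu(P)$, and
- $\Gamma_i(y_k,\xi_k)\to y$ uniformly on $[0,1]$.

That is, mixing inputs in the proportions $\mu$ can keep the process still. Write $\delta_p$ for the unit mass at $p$.

- **T4** (cancellation). If $c>0$ and both $\mu$ and $\mu+c\delta_p$ hold $X_i$ at $y$, then the constant input $p$ leaves $X_i$ at $y$.

T4 says that adding a push upsets a balance. It rules out static friction, as in the Filippov equation $\dot y=p-\operatorname{sign}y$.

**Theorem 5.1:** *Let $M$ be a two-way dynamical GSEM. Then $M$ satisfies T4 if and only if some rescaling of $M$ is $M_f$ for well-posed laws $f_1,\dots,f_n$ that are single-valued and continuous. Any two such rescalings differ by a $C^1$ diffeomorphism of $\mathbb R$ in each coordinate.*

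In these models, the outcomes of interventions determine the differentiable structure of each range. The two-way hypothesis is needed: Example 4.5 satisfies T4 vacuously.

Both theorems use the order of the real line. We do not address processes whose values are vectors that can be set only as a whole, or processes with hidden memory.

## A Proofs

Write $\lambda$ for Lebesgue measure. We use two standard facts about a Lipschitz function $z$ [Serrin and Varberg 1969]. First, $\dot z=0$ almost everywhere on the preimage of a null set. Second, for bounded Lebesgue measurable $\varphi$,
$$\int_{z(s)}^{z(t)}\varphi(y)\,dy=\int_s^t\varphi(z(r))\,\dot z(r)\,dr. \tag{1}$$
Each statement below about upward motion has a mirror image, obtained by reflecting $y$ to $-y$.

### A.1 From laws to mechanisms

**Lemma A.1:** *Let $F$ be a law. Suppose that $\xi_k\to\xi$ on $[0,T]$, that $z_k$ is a solution for $\xi_k$, and that $z_k\to z$ uniformly on $[0,T]$. Then $z$ is a solution for $\xi$ on $[0,T]$.*

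**Proof:** By L1, the $z_k$ and $z$ have a common Lipschitz constant. Let $K$ be a bounded set containing all the input values. For each rational open ball $B\subseteq P$, put
$$m_B^+(y)=\sup_{p\in B}F^+(p,y),\qquad m_B^-(y)=\inf_{p\in B}F^-(p,y).$$
These functions are Lebesgue measurable, since projections of Borel sets are. By L1,
$$F^+(p,y)=\inf_{B\ni p}m_B^+(y),\qquad F^-(p,y)=\sup_{B\ni p}m_B^-(y).$$
Let $T_B$ be the open set of times in $(0,T)$ at which $\xi$ is continuous and lies in $B$. On each $[s,t]\subseteq T_B$, the time that $\xi_k$ spends outside $B$ tends to $0$.

*Claim 1: $\dot z\le\max(0,F^+(\xi,z))$ almost everywhere.* For rational $c>0$, let $E=\{y:m_B^+(y)\le c\}$. For $[s,t]\subseteq T_B$, (1) gives
$$\int_{z_k(s)}^{z_k(t)}1_E\le c(t-s)+o(1).$$
Pass to the limit and apply (1) to $z$. It follows that $1_E(z)\dot z\le c$ almost everywhere on $T_B$. There are only countably many pairs $(B,c)$, so the claim follows.

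*Claim 2: $\dot z\ge F^-(\xi,z)$ at almost every time when $F^-(\xi,z)>0$.* Take such a time at which $\xi$ is continuous, and take $B_0\times J$, $g$, and $C$ from L2. Work in a time interval around it on which $\xi$ is continuous and lies in $B_0$, and on which $z$ and all but finitely many $z_k$ lie in $J$.

Let $B\subseteq B_0$ be a rational ball, so that $m_B^-\ge g$ on $J$, and let $[s,t]\subseteq T_B$. Apply (1) to $z_k$ with $\varphi=\min(R,1/m_B^-)$. The integrand on the right is at least $-C$. As $R\to\infty$, its limit is at least $1$ at almost all times with $\xi_k\in B$. Fatou's lemma on the right, and the integrability of $1/g$ on the left, give
$$\int_{z_k(s)}^{z_k(t)}\frac{dy}{m_B^-(y)}\ \ge\ t-s-o(1).$$
In the limit, $\int_{z(s)}^{z(t)}dy/m_B^-\ge t-s$. Hence $z$ is increasing on these intervals. By (1) and monotone convergence, $\int_s^t\dot z/m_B^-(z)\ge t-s$. So $\dot z\ge m_B^-(z)$ almost everywhere there. Varying $B$ proves the claim.

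The two claims and their mirror images give $F^-\le\dot z\le F^+$ almost everywhere. ∎

**Lemma A.2:** *The solutions of a well-posed law form a mechanism.*

**Proof:** A solution on a compact interval can be continued to $[0,\infty)$, so it too is unique. This gives M1.

Suppose that M2 fails for solutions $z_k$ and $z$. Along a subsequence, there are $\varepsilon>0$ and first times $t_k\le T$ with $|z_k(t_k)-z(t_k)|=\varepsilon$. Up to these times, all the paths have a common Lipschitz constant $L$. We may assume that $t_k\to t^*$, and then $t^*>0$. For $t<t^*$, the Arzelà–Ascoli theorem, Lemma A.1, and uniqueness show that $z_k\to z$ on $[0,t]$. Hence $\varepsilon\le2L(t^*-t)$ for every $t<t^*$, a contradiction. ∎

### A.2 Constructing the scale

Fix a mechanism $\Gamma$. By M2, changing an input at finitely many times does not change the response. Two responses to the same input that meet agree from then on, so responses are nondecreasing in the initial value. For a constant input $p$, write $\psi_p^t(y)=\Gamma(y,p)(t)$.

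Each orbit $t\mapsto\psi_p^t(y)$ is strictly monotone until it becomes constant, if it ever does. To see this, suppose that it takes the same value at times $s<t$. Then it is periodic from $s$ on. It is not injective on any neighborhood of a time at which this periodic part is maximal. So it has arbitrarily small periods, and is constant from $s$ on.

Let $e(p,y)=\psi_p^1(y)-y$, a continuous function. Let $O^+$, $O^-$, and $Z$ be the sets where $e$ is positive, negative, and zero. These are the pairs $(p,y)$ at which the state moves up, moves down, and rests. Put
$$O_p^\pm=\{y:(p,y)\in O^\pm\},\qquad O_p=O_p^+\cup O_p^-.$$

A finite limit of an orbit is a rest point. So the input $p$ carries the state across every compact interval in $O_p$ in finite time. Crossing times are additive and continuous in the endpoints. They therefore define a locally finite measure $\tau_p$ on $O_p$, the *clock* of $p$. It has no atoms and is positive on nondegenerate intervals.

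**Lemma A.3:** *Let $J\subseteq O_p^+$ be a compact interval. Consider finitely many disjoint Borel sets $A_j\subseteq J\cap O_{q_j}^+$ with $\tau_{q_j}(A_j)<\infty$.*

*(a) There are step inputs that carry the state monotonically across $J$, using each $q_j$ for a time arbitrarily close to $\tau_{q_j}(A_j)$, and otherwise using $p$, for a time arbitrarily close to $\tau_p(J\setminus\bigcup_jA_j)$.*

*(b) For each bounded $K\subseteq P$ and $\eta>0$, there is $\delta>0$ such that, for all such families with every $q_j\in K$,*
$$\sum_j\tau_{q_j}(A_j)<\delta\quad\text{implies}\quad\sum_j\tau_p(A_j)<\eta.$$

**Proof:** (a) Approximate each $A_j$ from inside by a compact set, with respect to both $\tau_p$ and $\tau_{q_j}$. Sufficiently small closed metric neighborhoods of these sets in $J$ are disjoint finite unions of intervals. They lie in the respective $O_{q_j}^+$ and have nearly the same measures. Use $q_j$ while the state is in the $j$th neighborhood, and $p$ elsewhere.

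(b) Otherwise, (a) gives step inputs that cross $J$ by time $\tau_p(J)-\eta/2$ and differ from $p$ for a time tending to $0$. Continue them by $p$. They converge to $p$, under which the crossing takes time $\tau_p(J)$. This contradicts M2. ∎

**Lemma A.4:** *Let $(p,y)\in O^+$ and let $K\subseteq P$ be bounded. There are an open ball $B\ni p$, a compact interval $J$ with $y$ in its interior, and $C>0$, such that $\overline B\times J\subseteq O^+$ and:*

*(a) no step input with values in $B$ keeps the state in $J$ throughout $[0,1]$;*

*(b) $\tau_q(J')\le C\tau_b(J')$ whenever $q\in B$, $b\in K$, and $J'\subseteq J\cap O_b^-$ is a compact interval.*

**Proof:** Suppose not. Take boxes $B_k\times J_k$ shrinking to $(p,y)$, and $C=k$. For each $k$, some step input with values in $B_k\cup K$ keeps the state in $J_k$ during $[0,1]$, while spending time at most $1/k$ outside $B_k$. This is immediate if (a) fails. If (b) fails, start at the left end of $J'$, and alternate $q$ for time $\tau_q(J')$ with $b$ for time $\tau_b(J')$.

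These inputs converge to $p$. By M2, $p$ leaves $y$ at rest, a contradiction. ∎

Fix a countable dense set $Q\subseteq P$.

**Proposition A.5:** *After an increasing homeomorphic change of the coordinate $y$, the following hold. For each $q\in Q$, the measures $\tau_q$ and $\lambda$ have the same null sets in $O_q$. For $y$ outside one null set, the derivative*
$$f(q,y)=\lim_{t\downarrow0}\frac{\psi_q^t(y)-y}{t}$$
*exists for all $q\in Q$, has the sign of $e(q,y)$, and is bounded on bounded sets of such pairs $(q,y)$.*

**Proof:** Any two clocks have the same null sets on their common domain. Where the two inputs move the state in the same direction, this follows from Lemma A.3(b), applied to a single null set. Where they move it in opposite directions, it follows from Lemma A.4(b) and its mirror image.

For each $q\in Q$, take a finite measure equivalent to $\tau_q$, choosing the total masses to be summable. Add these together, and add a finite measure equivalent to $\lambda$ on $\mathbb R\setminus\bigcup_{q\in Q}O_q$. The sum $\nu$ is finite, has no atoms, is positive on nondegenerate intervals, and is equivalent to $\tau_q$ on $O_q$. Let $s_q=d\nu/d\tau_q$ on $O_q$, and $s_q=0$ elsewhere. Put
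$$S_k=\sup\{s_q:q\in Q,\ |q|\le k\}.$$

We claim that $S_k<\infty$ $\nu$-almost everywhere. If not, then, reflecting if necessary, the supremum over upward-moving inputs is infinite on a set $A$ of positive measure. We may assume that $A$ lies in a compact interval $J\subseteq O_p^+$, for some $p\in Q$. Almost everywhere on $A$, the infimum of $d\tau_q/d\tau_p=s_p/s_q$ over these inputs is $0$. So, for every $\varepsilon>0$, finitely many disjoint sets $A_j\subseteq A\cap O_{q_j}^+$, with $|q_j|\le k$, carry at least half of $\tau_p(A)$ and satisfy $\tau_{q_j}(A_j)\le\varepsilon\tau_p(A_j)$. This contradicts Lemma A.3(b).

Choose $c_k>0$ with $\nu\{S_k>c_k\}<2^{-k}$, and let
$$w=\inf_k\min(1,c_k/S_k).$$
By the Borel–Cantelli lemma, $w>0$ $\nu$-almost everywhere. Thus $y\mapsto\int_0^yw\,d\nu$ is an increasing homeomorphism onto an open interval. In this coordinate, length is the measure $w\,d\nu$. So the speed under $q$ is $ws_q$ almost everywhere, and this is at most $c_k$ when $|q|\le k$. Compose with an increasing smooth diffeomorphism from the interval onto $\mathbb R$. ∎

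### A.3 Constructing the law

Work in the coordinate of Proposition A.5. Let $K$ be an open ball of integer radius about the origin, and take $B,J,C$ from Lemma A.4. Put $g=\inf_{q\in Q\cap B}f(q,\cdot)$ on $J$. Then
$$\int_J\frac{dy}{g(y)}\le1,\qquad f(b,\cdot)\ge-Cg\ \text{ almost everywhere on }J,\text{ for }b\in Q\cap K. \tag{2}$$
For the first inequality, take finitely many $q\in Q\cap B$ and partition $J$ according to which is slowest. Lemmas A.3(a) and A.4(a) give $\int_J\max_q1/f(q,\cdot)\le1$. Now use monotone convergence. The second inequality follows by differentiating Lemma A.4(b).

For each $K$, the interiors of countably many such boxes cover $O^+$, and similarly for $O^-$. Choose a Borel null set $N$ outside which the conclusions of Proposition A.5 hold and, for all these boxes, $g>0$ and the second inequality of (2), or its mirror image, holds.

Define $F$ as follows.

- For $y\notin N$, let $F(p,y)$ be the smallest closed interval that contains all limits of sequences $f(q_k,y)$ with $q_k\in Q$ and $q_k\to p$, and that contains $0$ if $(p,y)\in Z$.
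- For $y\in N$, let $F(p,y)=\{e(p,y)\}$.

L1 holds because upper and lower limits are semicontinuous, $Q$ is countable, and $Z$ is closed. The inequalities of L2 hold on the chosen boxes by (2). On $N$, take $g$ to be the minimum of $|e|$ on $\overline B\times J$, and enlarge $C$ if necessary. In particular, $F$ is positive on $O^+$ and negative on $O^-$. So $F$ is a law, and
$$0\in F(p,y)\quad\text{if and only if}\quad(p,y)\in Z. \tag{3}$$

**Lemma A.6:** *Every response is a solution of $F$.*

**Proof:** The response to a constant input $q\in Q$ is locally Lipschitz, since the density of $\tau_q$ is bounded below on bounded subsets of $O_q$. While moving, it spends no time in $N$, and so has derivative $f(q,\cdot)\in F(q,\cdot)$ almost everywhere. While resting, it is a solution by (3).

Hence responses to step inputs with values in $Q$ are solutions. Every input is a limit of these on each $[0,T]$. Apply M2 and Lemma A.1. ∎

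### A.4 Every solution is a response

**Proposition A.7:** *If $z$ is a solution of $F$ for $\xi$ on $[0,T]$, then $z(T)\le\Gamma(z(0),\xi)(T)$.*

**Proof:** Let $K$ be an open ball containing the closure of $\xi([0,T])$. Put
$$U=\bigcup_{q\in K}O_q^+=\bigcup_{q\in Q\cap K}O_q^+,\qquad m(y)=\sup_{q\in Q\cap K}f(q,y)\quad(y\notin N).$$
Then $U$ is open, and $m>0$ on $U\setminus N$. At almost every time with $\dot z>0$, we have $z\notin N$ and $\dot z\le m(z)$, and therefore $z\in U$.

We first prove the proposition under the assumption that
$$[z(s),z(t))\subseteq U\quad\text{whenever }s<t\text{ and }z(s)<z(t). \tag{4}$$

*Step 1: pushes.* For $s<t$ and $\eta>0$, some step input with values in $K$ takes $z(s)$ above $z(t)-\eta$ in time at most
$$\lambda\{r\in[s,t]:\dot z(r)>0\}+\eta. \tag{5}$$
Call such an input a *push*.

If $z(t)\le z(s)$, the input of duration $0$ works. Otherwise, for $x\in[z(s),z(t))$, let $D(x)$ be the infimum of the durations of step inputs with values in $K$ that take $z(s)$ to a point at least $x$. If $q\in Q\cap K$ and $[x,x']\subseteq O_q^+$, monotonicity in the initial value gives
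$$D(x)\le D(x')\le D(x)+\tau_q([x,x']).$$
By (4), $D$ is therefore finite and locally absolutely continuous, with $D'\le1/m$ almost everywhere. Applying (1) to truncations of $1/m$, extended by $0$ outside $[z(s),z(t))\setminus N$, gives
$$\int_{z(s)}^{z(t)}\frac{dy}{m(y)}\le\lambda\{r\in[s,t]:\dot z(r)>0\}.$$
This proves (5).

*Step 2: local imitation.* Fix $\varepsilon\in(0,1)$. We claim that, for almost every $t$ and all sufficiently small $s>0$, there are

- $q\in K$ with $|q-\xi(r)|<\varepsilon$ for all $r\in[t,t+s]$, and
- a duration $s'$ with $|s'-s|\le\varepsilon s$,

with the following property. For every $\eta>0$, the input $q$ for time $s'$, followed by a push of duration at most $\varepsilon s+\eta$, takes $z(t)$ above $z(t+s)-\eta$.

Write $p=\xi(t)$, $y=z(t)$, and $v=\dot z(t)$. We may assume that $\xi$ is continuous at $t$ and that $v\in F(p,y)$. We may also assume that $y\notin N$ if $v\ne0$, and that $t$ is a density point of $\{\dot z=0\}$ if $v=0$. There are three cases.

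- If $v=0$, then $p$ leaves $y$ at rest, by (3). Take $q=p$ and $s'=s$, and use (5).
- If $v<0$ and $(p,y)\in Z$, take $q=p$ and $s'=s$. No push is needed.
- Otherwise, $v\ne0$, and $v$ is at most the upper limit of $f(q,y)$ as $q\to p$ in $Q$. Let $\theta=1+\varepsilon\operatorname{sign}v$. Since $v/\theta<v$, there is $q\in Q$ arbitrarily close to $p$ with $\theta f(q,y)>v$. Take $s'=\theta s$. For small $s$,
$$\psi_q^{s'}(y)=y+\theta f(q,y)s+o(s)>z(t+s),$$
so again no push is needed.

*Step 3: concatenation.* By the Vitali covering theorem, finitely many disjoint intervals from Step 2 cover all of $[0,T]$ except for gaps of total length less than $\varepsilon$. Let $0=t_0<\dots<t_l=T$ be the resulting partition. For a covering interval, use the block of inputs from Step 2. For a gap, use just a push.

Choose the blocks from last to first, starting with a small $\eta_l>0$. Given $\eta_{j+1}$, choose the block for $[t_j,t_{j+1}]$ to take $z(t_j)$ above $z(t_{j+1})-\eta_{j+1}$. By continuity and monotonicity, there is $\eta_j>0$ such that it does the same for every initial value above $z(t_j)-\eta_j$. We can arrange that $\sum_j\eta_j\le\varepsilon$. The concatenation $\xi_\varepsilon$, of duration $T_\varepsilon$, then satisfies
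$$\Gamma(z(0),\xi_\varepsilon)(T_\varepsilon)>z(T)-\varepsilon.$$
After time $T_\varepsilon$, let $\xi_\varepsilon$ agree with $\xi$.

Put $\varepsilon'=2\varepsilon(T+1)$. Each block begins and ends within $\varepsilon'$ of the endpoints of its interval, and the pushes take total time at most $\varepsilon'$. At any other time $r$, the value $\xi_\varepsilon(r)$ is within $\varepsilon$ of some $\xi(r')$ with $|r-r'|\le\varepsilon'$. Since $\xi$ is piecewise continuous, $\xi_\varepsilon\to\xi$ on $[0,T+1]$ as $\varepsilon\to0$. Also $T_\varepsilon\to T$. So M2 gives the proposition, assuming (4).

*Step 4: (4) always holds.* Suppose that $s<t$ and $z(s)\le\beta<z(t)$, with $\beta\notin U$. We have $\dot z\le0$ at almost every time when $z\notin U$. By (1), the set $[\beta,z(t)]\setminus U$ is therefore null. Choose $y_1\in U\cap(\beta,z(t))$, and let $\alpha=\max([\beta,y_1]\setminus U)$. There are times $s_0<s_1$ with
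$$z(s_0)=\alpha,\qquad z(s_1)=y_1,\qquad z((s_0,s_1])\subseteq(\alpha,y_1]\subseteq U.$$

For $s_0<r<s_1$, assumption (4) holds on $[r,s_1]$. Thus $\Gamma(z(r),\xi(r+\cdot))(s_1-r)\ge y_1$. Letting $r\downarrow s_0$ and using M2, we get
$$\Gamma(\alpha,\xi(s_0+\cdot))(s_1-s_0)\ge y_1>\alpha.$$
But $\alpha\notin U$, so $\psi_q^r(y)\le\psi_q^r(\alpha)\le\alpha$ for all $q\in K$, $r\ge0$, and $y\le\alpha$. Hence no step input with values in $K$ takes the state from $\alpha$ to a point above $\alpha$. By M2, neither does $\xi(s_0+\cdot)$ on $[0,s_1-s_0]$. This is a contradiction. ∎

**Proof of Theorem 4.3:** Being a mechanism is invariant under changes of scale, so the "if" direction is Lemma A.2. For the converse, take the scale of Proposition A.5 and the law of Section A.3. By Lemma A.6, the response is a solution. By Proposition A.7 and its mirror image, it is the only one. ∎

### A.5 Proof of Theorem 4.2

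Let $M$ be dynamical. By P9 and T1–T3, each $\Gamma_i$ is a mechanism. We claim that $\mathbf v\in M(\mathbf u,I)$ if and only if $\mathbf v\supseteq I$, $\mathbf v$ satisfies the conditions in T1, and
$$v_i(s+r)=\Gamma_i\big(v_i(s),v_{-i}(s+\cdot)\big)(r)\qquad(0\le r<t-s) \tag{6}$$
whenever $X_i$ is free on $(s,t)$. The argument follows the one that Halpern [2000] uses for finite models.

If $\mathbf v$ is an outcome, then $\mathbf v\in M(\mathbf u,I\cup\mathbf v_{-i})$ by P3. So (6) follows from T2.

Conversely, suppose that $\mathbf v$ satisfies the conditions. The unique outcome of $I\cup\mathbf v_{-i}$ satisfies the same conditions on $X_i$. These determine the path of $X_i$ successively on the intervals and at the times of a partition for $I$. That outcome is therefore $\mathbf v$. Now induct on the size of a nonempty set $S\subseteq\{1,\dots,n\}$ to show that
$$\mathbf v\in M\Big(\mathbf u,\ I\cup\bigcup_{k\notin S}\mathbf v_k\Big).$$
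We have just treated $|S|=1$. For larger $S$, apply P5 to two of its elements. The case $S=\{1,\dots,n\}$ proves the claim.

Theorem 4.3 gives a scale $h_i$ and a well-posed law for each $\Gamma_i$. Rescaling the other processes changes the input space by a homeomorphism, which preserves L1, L2, and well-posedness. After all the rescalings, (6) says exactly that $v_i$ solves its law. So the rescaled model is $M_F$.

For the converse, note that the definition of $M_F$ imposes a separate condition on each process, where that process is free. Setting more variables to their actual values only removes requirements, which gives P3. In P5, the condition on each process is imposed by at least one of the two hypotheses. Well-posedness gives P9, T1 holds by definition, and Lemma A.2 gives T2 and T3. Rescaling preserves the axioms. ∎

### A.6 Proof of Theorem 5.1

T4 is invariant under rescaling. Suppose that a mechanism is given by a continuous well-posed $f$, and that $\mu$ holds the state at $y$. Integrating the equation over $[0,1]$ and passing to the limit gives $\int f(q,y)\,d\mu(q)=0$. If $\mu+c\delta_p$ also holds the state at $y$, then $f(p,y)=0$. By uniqueness, $p$ leaves $y$ at rest. So T4 holds.

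For the converse, fix one mechanism of a two-way model that satisfies T4. By M2, $\delta_q$ holds the state at $y$ only if $(q,y)\in Z$.

Take an input $a$ and an open interval in $O_a^+$. Use $\tau_a$ as the coordinate there, so that $a$ moves the state at unit speed. For $y$ in this interval and $p\in P$, let $V(p,y)\subseteq[-\infty,\infty]$ be the set of limits of
$$\Delta_k=\frac{\psi_{p_k}^{t_k}(y_k)-y_k}{t_k},\qquad p_k\to p,\quad y_k\to y,\quad t_k\downarrow0.$$
The difference quotient is continuous in its three arguments for positive times. So $V(p,y)$ is a decreasing intersection of nonempty compact intervals, and is itself a nonempty interval. We show that it is a single real number.

Suppose that $\Delta_k\le0$ and $\Delta_k\to v$. Alternate $p_k$ for time $t_k$ with $a$ for time $|\Delta_k|t_k$. Each cycle returns the state to $y_k$, and both the period and the amplitude tend to $0$. If $v=-\infty$, then $\delta_a$ holds the state at $y$, which is impossible. Thus $v$ is finite, and $\delta_p+|v|\delta_a$ holds the state at $y$. By T4, $V(p,y)$ contains at most one negative number. Moreover, $v=0$ is possible only if $(p,y)\in Z$.

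Choose $b$ with $(b,y)\in O^-$. The previous paragraph shows that $V(b,y)=\{-\gamma\}$ for some $\gamma\in(0,\infty)$.

Now suppose that $\Delta_k\ge0$ and $\Delta_k\to v$. Returning to $y_k$ by $b$ takes time $(1+o(1))\Delta_kt_k/\gamma$. As before, $v$ is finite, and $\delta_p+(v/\gamma)\delta_b$ holds the state at $y$. So $V(p,y)$ contains at most one positive number, and again $v=0$ is possible only on $Z$.

An interval with these properties is a singleton, say $\{f(p,y)\}$. The function $f$ is continuous, because the limit allows $p_k$ and $y_k$ to vary. It vanishes exactly on $Z$. In particular, every clock has a continuous positive density in this coordinate.

Cover $\mathbb R$ by a locally finite family of such intervals, with inputs $a_j$, and let $(\varphi_j)$ be a subordinate continuous partition of unity. The measure $\sum_j\varphi_j\tau_{a_j}$ has a continuous positive density in each of these coordinates. Take its primitive, followed by an increasing smooth diffeomorphism onto $\mathbb R$, as a global scale. In this scale, the velocity $f(p,y)$ exists everywhere, is continuous, and vanishes exactly on $Z$. Sections A.3 and A.4 now apply with $N=\emptyset$ and $F=\{f\}$. Hence $f$ is well posed and its solutions are the responses. Section A.5 identifies the rescaled model with $M_f$.

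Finally, in any scale with a continuous well-posed $f$, the clock $\tau_a$ has the continuous positive density $1/f(a,\cdot)$ on $O_a^+$. The sets $O_a^+$ cover $\mathbb R$. So the transition between two such scales is $C^1$ with positive derivative. ∎
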